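\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{An Elementary Approach to the Guarantees for\\ Kernel Semi-implicit Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel semi-implicit variational inference (KSIVI) fits a mixture of Gaussians to a target by minimizing a kernel Stein discrepancy. Yu, Cheng, Zhang and Zhang bound the excess risk of its empirical minimizer by $\tilde{\mathcal O}(1/\sqrt n)$, using a truncated loss class, Rademacher complexity and chaining. We give a short proof that needs none of these. The parameter set is cut into cells, and each cell of large risk is excluded by one application of Markov's inequality. The resulting bound is sharper, since its $n^{-1/2}$ term has no logarithmic prefactor. It also displays three parameters that the original statement suppresses, and examples show that they cannot be dropped. The same derivative estimates give a short proof of the optimization guarantee for KSIVI.
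\end{abstract}

\section{Introduction}

Variational inference replaces an intractable posterior by the nearest member of a chosen family. Semi-implicit families \citep{yin2018} mix a simple conditional law over a latent variable. They are flexible and easy to sample, but their densities cannot be evaluated. \citet{yu2023} train them through a minimax score matching problem. KSIVI \citep{cheng2024,yu2026} solves the inner problem in a reproducing kernel Hilbert space, which leaves the kernel Stein discrepancy (KSD) as the objective.

KSIVI has two guarantees. The first, from \citet{cheng2024}, says that stochastic gradient descent (SGD) reaches an approximately stationary point. The second is the main new theorem of \citet[Theorem 4.5]{yu2026} and bounds the excess risk of empirical risk minimization (ERM). Its difficulty is that the loss is unbounded. The original proof truncates the loss class, bounds the Rademacher complexity of the truncated class by Dudley's integral, invokes a uniform deviation theorem based on symmetrization and bounded differences, and then estimates the bias caused by truncation.

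In this paper we prove that theorem without any of these four steps. The empirical minimizer can lie in a given cell of parameters only if one particular sum of i.i.d.\ variables is nonnegative. The inequality
\begin{equation}\label{eq:elem}
e^u\le 1+u+u^2\qquad(u\le 1)
\end{equation}
then makes a certain product of independent positive factors at least one. The mean of this product involves only two moments of the \emph{untruncated} loss, so Markov's inequality finishes the argument and there is no bias to estimate. We also reprove the optimization guarantee, with one use of Leibniz's rule in place of a term-by-term expansion of the Hessian. No result of the two KSIVI papers is used in the proofs.

\section{Background}

\paragraph{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the maximum norm, and $\|X\|_{L^r}=(\E\|X\|^r)^{1/r}$. Products $\odot$, quotients and powers of vectors act coordinatewise. The score of a density $p$ is $s_p=\nabla\log p$, and the variance of a random vector is $\E\|X-\E X\|^2$. Unless stated otherwise, $\lesssim$ hides absolute constants.

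\subsection{The KSIVI Objective}
Let $p$ be a target density on $\R^d$, and let $k$ be a symmetric positive semi-definite kernel. The parameter $\phi$ ranges over an open convex subset $\Theta$ of a Euclidean space, which is the whole space when SGD is run. For independent $z\sim q(z)$ in $\R^{d_z}$ and $\xi\sim\mathrm N(0,I_d)$, put
\[
x=\mu(z;\phi)+\sigma(z;\phi)\odot\xi,\qquad f=s_p(x)+\xi/\sigma(z;\phi).
\]
The law of $x$ is the variational distribution $q_\phi$. Two independent copies of the noise, $\zeta=(z_1,\xi_1,z_2,\xi_2)$, define the loss and the risk
\begin{equation}\label{eq:loss}
\ell(\zeta;\phi)=k(x_1,x_2)\langle f_1,f_2\rangle,\qquad \cL(\phi)=\E\,\ell(\zeta;\phi).
\end{equation}
Since $-\xi/\sigma$ is the score of $x$ given $z$, we have $\E[f\mid x]=s_p(x)-s_{q_\phi}(x)$. Hence $\cL(\phi)=\mathrm{KSD}(q_\phi\|p)^2\ge0$ \citep{liu2016,chwialkowski2016,cheng2024}.

\subsection{Gradient Estimators and Empirical Risk}
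Both gradient estimators of KSIVI average $\nabla_\phi\ell$ over pairs of noise samples. The vanilla estimator uses the $N^2$ pairs formed from two independent batches of size $N$. The U-statistic estimator uses the $\binom N2$ pairs within one batch.

For ERM, fix $\Phi\subset\Theta$ and i.i.d.\ copies $\zeta_1,\dots,\zeta_n$ of $\zeta$. Let $\hat\phi$ be any minimizer over $\Phi$ of $\hat\cL(\phi)=\frac1n\sum_i\ell(\zeta_i;\phi)$, and let $\phi^*$ minimize $\cL$ over $\Phi$. As in \citet{yu2026}, these minimizers are taken to exist.

\section{Theoretical Results}

The six assumptions below are Assumptions 4.1--4.6 of \citet{yu2026}.

\subsection{Optimization Guarantees}\label{sec:opt}

\begin{assumption}\label{a:kernel}
The kernel is twice differentiable, and each of $k$, $\|\nabla_1k\|$, $\|\nabla_{11}k\|$, $\|\nabla_{12}k\|$ is at most $B^2$.
\end{assumption}

\begin{assumption}\label{a:target}
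The target satisfies $\log p\in C^3$, $\|\nabla^2\log p\|\le L$ and $\|\nabla^3\log p\|\le M$.
\end{assumption}

\begin{assumption}\label{a:nn}
The first and second $\phi$-derivatives of $\mu$ and $\sigma$ have norm at most $G(1+\|z\|)$, where $G\ge1$. Every coordinate of $\sigma$ is at least $L^{-1/2}$.
\end{assumption}

\begin{assumption}\label{a:moment}
The fourth moments obey $\E\|z\|^4\lesssim d_z^2$ and $\E_{q_\phi}\|x\|^4\le s^4$.
\end{assumption}

By symmetry, Assumption~\ref{a:kernel} also bounds $\nabla_2k$ and $\nabla_{22}k$. Positive semi-definiteness gives $|k|\le B^2$. The following estimate serves both guarantees.

\begin{lemma}\label{lem:lip}
Let Assumptions \ref{a:kernel}--\ref{a:moment} hold. For $U\subset\Theta$, let $\Lip_U(\zeta)$ be the Lipschitz constant of $\ell(\zeta;\cdot)$ on $U$, and let $a=\big\|\sup_{\phi\in U}\|f\|\big\|_{L^4}$. Then
\[
\|\Lip_U\|_{L^2}\lesssim B^2G\sqrt{d_z\log(2d)}\;a(a+L).
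\]
At a fixed $\phi$, the same bound holds for $\|\nabla_\phi\ell\|_{L^2}$ with $a=\|f\|_{L^4}$.
\end{lemma}

Fix any $x^*\in\R^d$ and set $C_p=(\|s_p(x^*)\|+L\|x^*\|+Ls)^2$. Up to an absolute factor, this is the constant of \citet[Proposition 4.1]{yu2026}.

\begin{theorem}\label{thm:opt}
Let Assumptions \ref{a:kernel}--\ref{a:moment} hold. Then $\nabla\cL$ is $L_\phi$-Lipschitz, and both gradient estimators are unbiased with variance at most $\Sigma_0/N$, where
\begin{align*}
L_\phi&\lesssim B^2G^2d_z\log(2d)\,\big[(1\vee L)^3+Ld+M^2+C_p\big],\\
\Sigma_0&\lesssim B^4G^2d_z\log(2d)\,\big[L^3d+L^2d^2+C_p^2+L^2C_p\big].
\end{align*}
Run $\phi_{t+1}=\phi_t-\eta\hat g_t$ with either estimator and $1/\eta=L_\phi(1+2\Sigma_0/(N\varepsilon^2))$. If $\tau$ is an independent uniform index in $\{0,\dots,T-1\}$, then $\E\|\nabla\cL(\phi_\tau)\|\le\varepsilon$ whenever
\[
T\ge\frac{4L_\phi\cL_0}{\varepsilon^2}\Big(1+\frac{2\Sigma_0}{N\varepsilon^2}\Big),\qquad \cL_0=\cL(\phi_0)-\inf\cL .
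\]
\end{theorem}

Both proofs are in Appendix~\ref{app:opt}. Theorem~\ref{thm:opt} gives Theorems 4.2--4.4 of \citet{yu2026}. The term $L^2C_p$ arises in their proof but is absent from their statement. It is at most $C_p^2$ once the upper bound $s$ is taken to be at least $1$, and it cannot be omitted in general (Appendix~\ref{app:ex}).

\subsection{Statistical Guarantees}\label{sec:stat}

\begin{assumption}\label{a:tail}
For some $C>0$ and all $R\ge0$, $\Prob(\|z\|_\infty\ge R)\le2d_ze^{-CR^2}$.
\end{assumption}

\begin{assumption}\label{a:growth}
On $\Phi$, both $\|\mu(z;\phi)\|$ and $\|\sigma(z;\phi)\|$ are at most $J(1+\|z\|)$.
\end{assumption}

Let $\cN=\cN(\Phi,\|\cdot\|,1/n)$ be the number of balls of radius $1/n$ needed to cover $\Phi$. For $\delta\in(0,1)$, write
\[
A=\|s_p(0)\|+LJ\sqrt{d_z},\qquad H=\log\cN+\log\frac1\delta,\qquad \Lambda=\log\frac{n(d+d_z)}{\delta}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
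Let Assumptions \ref{a:kernel}--\ref{a:growth} hold. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cL(\hat\phi)-\cL(\phi^*)\lesssim B^2A^2\left[\sqrt{\frac Hn}+\min\Big\{1,\frac{\Lambda^2H}{n}\Big\}+\frac{(1+J^{-1})G\sqrt{d_z}\log^{3/2}(2d)}{n}\right],
\end{equation}
where the implied constant is polynomial in $1/C$.
\end{theorem}

\noindent\textbf{Sketch of Proof.}
Cover $\Phi$ by $\cN$ small cells $\Phi_j$, and let $Y_j=\ell(\zeta;\phi^*)-\inf_{\phi\in\Phi_j}\ell(\zeta;\phi)$. If $\hat\phi\in\Phi_j$, then $\sum_iY_j(\zeta_i)\ge0$. If $\Phi_j$ contains a point of large excess risk, then $Y_j$ has negative mean. By \eqref{eq:elem} and Markov's inequality, such a cell is unlikely to be selected unless some noise sample is unusually large. A union bound over the cells concludes.\hfill$\Box$

\medskip
Appendix~\ref{app:stat} contains the full proof. Applying $\min\{1,u\}\le\sqrt u$ to the middle term of \eqref{eq:main} and enlarging the other two terms gives the original bound. We assume $nd\ge2$ only to keep its logarithm away from zero.

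\begin{corollary}[Theorem 4.5 of \citealp{yu2026}]\label{cor}
Under the same assumptions, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\cL(\hat\phi)-\cL(\phi^*)\lesssim B^2L^2J^2\left[\log\Big(\frac{nd}\delta\Big)\sqrt{\frac{\log\cN+\log\frac1\delta}{n}}+\frac{JGd^{1/2}\log^{5/2}(\frac{nd}\delta)}{n}\right],
\end{equation}
where the implied constant is polynomial in $1/C$, $\|s_p(0)\|/L$, $d_z$ and $1/J$.
\end{corollary}

The original statement names only $1/C$. The other three quantities are absorbed in its proof, which uses $\|s_p(x)\|\lesssim L(1+\|x\|)$ and $1+\|x\|\lesssim JR$ when $\|\zeta\|_\infty\le R$. Appendix~\ref{app:ex} shows that \eqref{eq:source} is false if its constant is required to be independent of any one of the three.

Our argument also repairs one step. If $\sigma$ grows with $z$, as Assumption~\ref{a:growth} allows, then $\|x\|$ can have order $JR^2$ rather than $JR$. The bounded difference method then yields $\log^2(nd/\delta)$ in the leading term. In \eqref{eq:main}, the maximal size of the loss multiplies only $H/n$, and so the stated single logarithm is recovered.

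\section{Related Works}

The closest works are \citet{cheng2024} and \citet{yu2026}. The two guarantees are theirs, as is the use of the weight $(1+\|z\|)(1+\|\xi\|_\infty)$ to bound derivatives. We know of no other proof of their statistical theorem. \citet{hu2018} studied generalization for samplers trained with the KSD, also through Rademacher complexity. \citet{plummer2025} gives oracle inequalities for semi-implicit inference with surrogate objectives, and \citet{wang2026} analyze SGD for a variant with a learned score. The passage from smoothness and variance to stationarity is the standard argument of \citet{ghadimi2013}.

The devices in our statistical proof are classical. Taking the infimum of the loss over a cell goes back to the consistency proof of \citet{wald1949}, and \citet{wong1995} combine bracketing with one-sided exponential bounds. Setting aside large summands and treating the rest by an exponential moment is the method of \citet{fuk1971}. Quadratic substitutes for the exponential underlie the estimator of \citet{catoni2012}, which \citet{brownlees2015} use to modify ERM for heavy-tailed losses. Ordinary ERM with unbounded losses can also be analyzed through Talagrand's inequality \citep{lecue2012}. Our contribution is to show that the elementary devices suffice for KSIVI and give a stronger bound.

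\section{Conclusion}

The generalization bound for KSIVI follows from a Lipschitz estimate, a growth estimate and Markov's inequality. Chaining is unnecessary because the bound involves the covering number at a single scale. A truncated loss class is unnecessary because \eqref{eq:elem} can be applied before any expectation is taken. Like the original results, ours concern an exact empirical minimizer and stationary points of SGD. They do not show that SGD finds the empirical minimizer.

\appendix

\section{Proofs}

Suprema and infima over $\phi$ are measurable, since by continuity they can be taken over a countable dense set.

\subsection{Proofs in Section \ref{sec:opt}}\label{app:opt}

Let $w=(1+\|z\|)(1+\|\xi\|_\infty)$, let $w_1,w_2$ be its two copies, and put $W=w_1+w_2$. Integrating the tail bound $\Prob(\|\xi\|_\infty>t)\le\min\{1,2de^{-t^2/2}\}$ gives $\E\|\xi\|_\infty^4\lesssim\log^2(2d)$. As $z$ and $\xi$ are independent,
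\begin{equation}\label{eq:W}
\|w\|_{L^4}\le\|W\|_{L^4}\lesssim\sqrt{d_z\log(2d)}.
\end{equation}
Write $\kappa=k(x_1,x_2)$. Dots denote derivatives in $\phi$ along an arbitrary unit direction, with the noise held fixed.

\begin{proof}[Proof of Lemma \ref{lem:lip}]
We have $\dot x=\dot\mu+\dot\sigma\odot\xi$ and $\dot f=\nabla^2\log p(x)\dot x-\xi\odot\dot\sigma/\sigma^2$. Hence
\begin{equation}\label{eq:first}
\|\dot x\|\le Gw,\qquad\|\dot f\|\le2LGw,\qquad|\dot\kappa|\le B^2GW.
\end{equation}
Since $\Theta$ is convex, these are Lipschitz constants for $x$, $f$ and $\kappa$. Let $F_r=\sup_{\phi\in U}\|f_r\|$. Changing the three factors of $\ell=\kappa\langle f_1,f_2\rangle$ one at a time gives
\[
\Lip_U\le B^2GW\,(F_1F_2+2LF_1+2LF_2).
\]
The product rule gives the same bound for $\|\nabla_\phi\ell\|$ with $F_r=\|f_r\|$. By Cauchy--Schwarz and the independence of $F_1$ and $F_2$, the right side has $L^2$ norm at most $B^2G\|W\|_{L^4}(a^2+4La)$. Now use \eqref{eq:W}.
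\end{proof}

The next proof is not needed for the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
From $\|f\|\le\|s_p(x^*)\|+L\|x-x^*\|+\sqrt L\|\xi\|$ we get $\|f\|_{L^4}^2\lesssim C_p+Ld$.

\emph{Smoothness.} Differentiating once more gives $\|\ddot x\|\le Gw$, $|\ddot\kappa|\le B^2(GW+G^2W^2)$ and
\[
\ddot f=\nabla^3\log p(x)[\dot x,\dot x]+\nabla^2\log p(x)\ddot x-\xi\odot\ddot\sigma/\sigma^2+2\xi\odot\dot\sigma^2/\sigma^3 .
\]
Let $D=M+2L+2L^{3/2}$, and note that $GW\ge1$. For $j=0,1,2$, the $j$th derivatives of $\kappa$ and $f_r$ are therefore bounded by $2B^2(GW)^j$ and $(\|f_r\|+D)(GW)^j$, respectively. Leibniz's rule writes $\ddot\ell$ as nine terms of total order two, so
\[
\|\nabla_\phi^2\ell\|\le18B^2G^2W^2(\|f_1\|+D)(\|f_2\|+D).
\]
By Cauchy--Schwarz and independence, the mean of the right side is at most
\[
18B^2G^2\|W\|_{L^4}^2(\|f\|_{L^2}+D)^2\lesssim B^2G^2d_z\log(2d)\,(C_p+Ld+D^2).
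\]
By \eqref{eq:first}, the supremum of $\|f\|$ over a ball of parameters is also in $L^4$. Both derivatives of $\ell$ thus have local integrable majorants, and we may differentiate under the expectation. This proves the bound on $L_\phi$ and the unbiasedness of the estimators.

\emph{Variance.} Two summands of either estimator are independent unless they share a noise sample. Each summand shares one with at most a fraction $4/N$ of the summands. The variance is therefore at most $\frac4N\|\nabla_\phi\ell\|_{L^2}^2$. Lemma~\ref{lem:lip} with $a^2\lesssim C_p+Ld$ gives the bound on $\Sigma_0$.

\emph{Descent.} Since $\eta\le1/L_\phi$, smoothness and unbiasedness give
\[
\E\cL(\phi_{t+1})\le\E\cL(\phi_t)-\frac\eta2\E\|\nabla\cL(\phi_t)\|^2+\frac{\eta^2L_\phi\Sigma_0}{2N}.
\]
Summing over $t$ yields $\E\|\nabla\cL(\phi_\tau)\|^2\le2\cL_0/(\eta T)+\eta L_\phi\Sigma_0/N$. Each term on the right is at most $\varepsilon^2/2$.
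\end{proof}

\subsection{Proofs in Section \ref{sec:stat}}\label{app:stat}

\begin{lemma}\label{lem:erm}
Let $\Phi=\Phi_1\cup\dots\cup\Phi_{\cN}$. Suppose that $v,\omega,b>0$ satisfy, for all $\phi\in\Phi$ and all $j$,
\[
\|\ell(\zeta;\phi)\|_{L^2}\le v,\qquad
\Big\|\sup_{\Phi_j}\ell(\zeta;\cdot)-\inf_{\Phi_j}\ell(\zeta;\cdot)\Big\|_{L^2}\le\omega,\qquad
\Prob\Big(\sup_\Phi|\ell(\zeta;\cdot)|>b\Big)\le\frac\delta{2n}.
\]
Put $h=\frac2n\log(\cN/\delta)$. Then, with probability at least $1-\delta$,
\[
\cL(\hat\phi)-\cL(\phi^*)\le\min\big\{2v,\ \omega+8v\sqrt h+2bh\big\}.
\]
\end{lemma}

\begin{proof}
The excess risk never exceeds $2v$, and it never exceeds $\omega$ if $\cN=1$. So assume $\omega\le2v$ and $\cN\ge2$. Set
\[
\lambda=\big(2b+4v/\sqrt h\big)^{-1},\qquad
\Delta=\omega+16\lambda v^2+h/\lambda\ \le\ \omega+8v\sqrt h+2bh .
\]
The event $\cE$ that $\sup_\Phi|\ell(\zeta_i;\cdot)|\le b$ for all $i$ has probability at least $1-\delta/2$.

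Fix a cell $\Phi_j$ that contains some $\psi$ with $\cL(\psi)-\cL(\phi^*)>\Delta$, and let
\[
Y=\ell(\zeta;\phi^*)-\inf_{\Phi_j}\ell(\zeta;\cdot).
\]
This variable is within $\omega$ of $\ell(\zeta;\phi^*)-\ell(\zeta;\psi)$ in $L^2$. Hence $\E Y\le\omega-\Delta$ and $\|Y\|_{L^2}\le4v$.

Let $Y_i$ be the value of $Y$ at $\zeta_i$. If $\hat\phi\in\Phi_j$, then $\sum_iY_i\ge n(\hat\cL(\phi^*)-\hat\cL(\hat\phi))\ge0$. If $\cE$ holds too, then $\lambda Y_i\le2b\lambda\le1$, and \eqref{eq:elem} gives
\[
\prod_{i=1}^n(1+\lambda Y_i+\lambda^2Y_i^2)\ge e^{\lambda\sum_iY_i}\ge1 .
\]
The factors are independent, and they are positive whether or not $\cE$ holds. By Markov's inequality,
\[
\Prob(\hat\phi\in\Phi_j,\ \cE)\le(1+\lambda\E Y+\lambda^2\E Y^2)^n\le e^{n\lambda(\omega-\Delta+16\lambda v^2)}=e^{-nh}=\frac{\delta^2}{\cN^2}.
\]
Summing over such cells, $\Prob(\cL(\hat\phi)-\cL(\phi^*)>\Delta)\le\delta/2+\delta^2/\cN\le\delta$.
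\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\Phi$ as a union of $\cN$ cells of diameter at most $2/n$. The score $s_p$ is $L$-Lipschitz, and $1/\sigma\le L\sigma$ in each coordinate. For $\phi\in\Phi$ this gives
\begin{equation}\label{eq:growth}
\|f\|\le\|s_p(0)\|+L\|\mu\|+2L\|\sigma\odot\xi\|\le\|s_p(0)\|+2LJw .
\end{equation}
The three constants of Lemma~\ref{lem:erm} are read off from \eqref{eq:growth}.

\emph{The constant $v$.} Since $\E\|\sigma\odot\xi\|^2=\E\|\sigma\|^2$, the first inequality gives $\|f\|_{L^2}\lesssim A$. By independence, $\|\ell\|_{L^2}\le B^2\|f\|_{L^2}^2$. We may take $v\lesssim B^2A^2$.

\emph{The constant $\omega$.} The oscillation of $\ell$ on a cell is at most $\frac2n\Lip_\Phi$. By \eqref{eq:W} and \eqref{eq:growth}, Lemma~\ref{lem:lip} applies with $a\lesssim A\sqrt{\log(2d)}$. As $L\le A/J$, we may take
\[
\omega\lesssim B^2A^2(1+J^{-1})G\sqrt{d_z}\log^{3/2}(2d)/n .
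\]

\emph{The constant $b$.} Let $R^2=(2\vee C^{-1})\log(8n(d+d_z)/\delta)$. Then $R\ge1$ and
\[
\Prob(\|\zeta\|_\infty>R)\le4d_ze^{-CR^2}+4de^{-R^2/2}\le\delta/(2n).
\]
When $\|\zeta\|_\infty\le R$, we have $w_r\le4\sqrt{d_z}R^2$, so $\|f_r\|\le8AR^2$ on all of $\Phi$. We may take $b=64B^2A^2R^4\lesssim(1+C^{-2})B^2A^2\Lambda^2$.

Lemma~\ref{lem:erm} bounds the excess risk by $8v\sqrt h+\min\{2v,2bh\}+\omega$ with $h=2H/n$. This is \eqref{eq:main}.
\end{proof}

\section{Necessity of the Displayed Parameters}\label{app:ex}

The following examples justify the differences between our statements and the original ones. They play no part in the proofs. In all of them $d=B=G=1$. In the first two, $\Theta$ is a bounded convex neighborhood of $\Phi$, and $\|z\|_\infty\le1$, so that $C=\log2$ is admissible.

\paragraph{The parameters $\|s_p(0)\|$ and $d_z$.}
Let $p=\mathrm N(m,1)$ with $m\ge0$, let $k(x,y)=e^{-(x-y)^2/2}$, and let $z$ be uniform on $\{\pm1\}^{d_z}$ with first coordinate $z^{(1)}$. Take $\sigma=1$, $\mu=\phi z^{(1)}-\|z\|$ and $\Phi=\{0,1\}$. Then $L=J=1$, $A=m+\sqrt{d_z}$ and $f=A-\phi z^{(1)}$. Uniformly in the noise,
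\[
A^{-2}\ell=K_\phi+\mathcal O(1/A),\qquad
K_\phi=\exp\Big(-\tfrac12\big(\phi(z_1^{(1)}-z_2^{(1)})+\xi_1-\xi_2\big)^2\Big).
\]
The law of $(K_0,K_1)$ does not depend on $m$ or $d_z$. We have $\E K_0-\E K_1=(1-e^{-2/3})/(2\sqrt3)>0$, while $K_0<K_1$ with positive probability. Fix $n$ and let either $m$ or $d_z$ tend to infinity. With probability bounded away from zero, ERM selects $\phi=0$ and has excess risk of order $A^2$. For a small fixed $\delta$, the expression on the right of \eqref{eq:source} stays bounded. The factor $A^2$ in \eqref{eq:main} is thus necessary.

\paragraph{The parameter $1/J$.}
Let $k\equiv1$, $p=\mathrm N(0,1/L)$ and $\sigma=J=L^{-1/2}$, so that $f=-L\mu$. Let $z$ be uniform on $8n$ points of $[0,1]$, which index the coordinates of $\phi\in\Phi=[-J,J]^{8n}$, and let $\mu=\phi_z$. Then $\cL(\phi)=L^2(\E\phi_z)^2$ has minimum $0$. At least $6n$ coordinates do not enter $\hat\cL$. Setting them to $J$ gives an empirical minimizer with risk at least $L^2J^2/4$. As $J\to0$, we eventually have $\cN=1$, and the bracket in \eqref{eq:source} tends to $\log(n/\delta)\sqrt{\log(1/\delta)/n}$. This is arbitrarily small for large $n$, so the constant in \eqref{eq:source} cannot be uniform in $J$.

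\paragraph{The term $L^2C_p$.}
Keep $k$, $p$ and $\sigma$ from the last example. Let $z$ be a uniform sign and $\mu=zL^{-1/4}\sin(L^{1/8}\phi)$ for $\phi\in\R$, with $L$ large. Taking $x^*=0$ and $s\asymp L^{-1/4}$ gives $L^3+L^2+C_p^2\asymp L^3$. For $N=2$, the U-statistic estimator equals $L^{13/8}\sin(2L^{1/8}\phi)z_1z_2$. Its variance reaches $L^{13/4}$, which is not $\mathcal O(L^3)$.

\begin{thebibliography}{99}

\bibitem[Brownlees et~al.(2015)]{brownlees2015}
Brownlees, C., Joly, E., and Lugosi, G. (2015). Empirical risk minimization for heavy-tailed losses. \emph{Annals of Statistics}, 43(6).

\bibitem[Catoni(2012)]{catoni2012}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4).

\bibitem[Cheng et~al.(2024)]{cheng2024}
Cheng, Z., Yu, L., Xie, T., Zhang, S., and Zhang, C. (2024). Kernel semi-implicit variational inference. In \emph{International Conference on Machine Learning}. arXiv:2405.18997.

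\bibitem[Chwialkowski et~al.(2016)]{chwialkowski2016}
Chwialkowski, K., Strathmann, H., and Gretton, A. (2016). A kernel test of goodness of fit. In \emph{International Conference on Machine Learning}.

\bibitem[Fuk and Nagaev(1971)]{fuk1971}
Fuk, D.~H. and Nagaev, S.~V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory of Probability and Its Applications}, 16(4):643--660.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4).

\bibitem[Hu et~al.(2018)]{hu2018}
Hu, T., Chen, Z., Sun, H., Bai, J., Ye, M., and Cheng, G. (2018). Stein neural sampler. arXiv:1810.03545.

\bibitem[Lecu\'e and Mendelson(2012)]{lecue2012}
Lecu\'e, G. and Mendelson, S. (2012). General nonexact oracle inequalities for classes with a subexponential envelope. \emph{Annals of Statistics}, 40(2).

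\bibitem[Liu et~al.(2016)]{liu2016}
Liu, Q., Lee, J., and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In \emph{International Conference on Machine Learning}.

\bibitem[Plummer(2025)]{plummer2025}
Plummer, S. (2025). From tail universality to Bernstein--von Mises: a unified statistical theory of semi-implicit variational inference. arXiv:2512.06107.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20(4).

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Z., Wu, Z., Yu, L., and Zhang, C. (2026). Denoising implicit variational inference. arXiv:2610.24509.

\bibitem[Wong and Shen(1995)]{wong1995}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2).

\bibitem[Yin and Zhou(2018)]{yin2018}
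Yin, M. and Zhou, M. (2018). Semi-implicit variational inference. In \emph{International Conference on Machine Learning}.

\bibitem[Yu et~al.(2026)]{yu2026}
Yu, L., Cheng, Z., Zhang, S., and Zhang, C. (2026). A kernel approach for semi-implicit variational inference. arXiv:2601.12023.

\bibitem[Yu and Zhang(2023)]{yu2023}
Yu, L. and Zhang, C. (2023). Semi-implicit variational inference via score matching. In \emph{International Conference on Learning Representations}.

\end{thebibliography}

\end{document}
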